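# Dominance in Sensitivity Analysis of Bayesian Belief Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The digraph of a Bayesian belief network determines a *sensitivity set* of nodes, outside of which no probability table can affect a given posterior probability. We determine how far this qualitative reasoning can be extended inside the set. We measure the influence of a node by the range of the posterior under variation of the node's entire table. For strictly positive networks with any set of observed nodes, we give a polynomial-time graphical criterion for one node to *dominate* another. The range of a node then bounds the effect of varying all the nodes it dominates, even simultaneously. Our main result is a matching construction. On every digraph, every non-empty subset of the sensitivity set that is closed upwards under dominance can be given influence arbitrarily close to one, while all other nodes have influence arbitrarily close to zero. The construction is free to choose the variables' domains, and its probability of interest refers to a set of values of the node of interest. In this setting, dominance is the only constraint that the digraph places on which nodes are influential.

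## 1 Introduction

A Bayesian belief network combines a digraph with a large number of conditional probabilities [Pearl, 1988]. The digraph is usually available well before the probabilities are, and it is usually trusted more. Conclusions that follow from the digraph alone are therefore valuable: they indicate where assessment effort should go, and they survive every revision of the numbers.

Coupé and Van der Gaag [2002] drew such a conclusion for sensitivity analysis. They showed that a probability of interest depends only on the tables of the nodes in a graphically defined sensitivity set, so that all other analyses can be skipped. They further showed that the dependence on any single parameter is a quotient of two linear functions. The sensitivity set can be large, however, and their criterion treats all of its members alike.

No smaller set will do, since each member is influential for some choice of the numbers [Geiger *et al.*, 1990]. This fact concerns one node at a time. It leaves open whether the members can be influential independently of one another. If some nodes have been analysed and found harmless, which others can be dismissed without analysis?

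In this paper, we answer this question for variation of entire tables in strictly positive networks with unrestricted finite domains. We define a graphical relation of dominance and show that a harmless node certifies all the nodes that it dominates. We then show that nothing further can be certified. For any sets $S$ and $F$ of nodes from the sensitivity set such that no node of $F$ dominates a node of $S$, we construct a network in which each node of $S$ can move the probability of interest from almost zero to almost one, while no node of $F$ can move it appreciably. The probability of interest here is the probability that the node of interest takes a value in a specified set. The observed nodes may lie anywhere in the digraph.

Section 2 introduces our notation. Section 3 defines dominance and establishes its soundness, and Section 4 presents the converse. Section 5 addresses the computational consequences, Section 6 discusses previous work, and Section 7 concludes. Proofs that are only sketched in the text are given in full in the appendix.

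## 2 The belief-network framework

A *Bayesian belief network* consists of an acyclic digraph $G$, whose nodes are variables with finitely many values, and a table $p(V_i\mid\pi(V_i))$ for each node $V_i$ given its predecessors $\pi(V_i)$. The product of the tables is the joint distribution $\Pr$. We abbreviate $V_i$ to $i$. Tables are strictly positive unless stated otherwise.

A *chain* is a sequence of distinct nodes in which consecutive nodes are joined by an arc, in either direction. An interior node of a chain is a *collider* if both of its arcs on the chain point towards it.

We fix a node of interest $r$ and a set $O$ of observed nodes, with $r\notin O$. The probability of interest is $\Pr(V_r\in Z\mid o)$, where $o$ denotes the observations and $Z$ is a non-empty proper subset of the values of $r$.

The *reduced digraph* $H$ is obtained from $G$ in three steps:

1. delete the arcs that leave observed nodes;
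2. delete the nodes without a directed path, possibly of length zero, to $O\cup\{r\}$;
3. retain the connected component of $r$.

This reduction is standard, and the nodes of $H$ form the sensitivity set $Sen(V_r,O)$. The tables of the other nodes sum out or cancel from the probability of interest. Conversely, a network on $H$ extends to one on $G$ by ignoring the deleted arcs and choosing the missing tables arbitrarily.

We therefore work in $H$ throughout, and write $n$ for its number of nodes. In $H$, observed nodes have no successors. We write $H^+$ for $H$ with an auxiliary node $t$ and an arc $r\to t$ added.

**Definition 2.1** *The* range *$I(j)$ of a node $j$ is the set of values taken by the probability of interest when the table of $j$ runs through all strictly positive tables and the other tables are kept fixed. For $0<\varepsilon<1$, the node is* $\varepsilon$-influential *if $\sup I(j)-\inf I(j)>\varepsilon$.*

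The range of a node bounds every one-way analysis of its parameters. Note that $I(r)=(0,1)$.

## 3 Dominated nodes in a sensitivity analysis

A node $j$ has at least the influence of a node $i$ if it can imitate every change in the table of $i$. Whether it can depends on what its predecessors reveal and on which chains bypass it. Two definitions capture these aspects.

**Definition 3.1** *For a node $j$ of $H$, let $H_j$ be $H^+$ without the arcs that leave nodes of $\pi(j)$. The* blocks *of $j$ are the connected components of $H_j-j$. The block containing $t$ is denoted by $\Phi_j$. The union of $\Phi_j$ and all blocks containing a successor of $j$ is denoted by $\Psi_j$. The* scope *$sc(W)$ of a set of nodes $W$ consists of the unobserved nodes of $W$ and all predecessors in $H^+$ of nodes of $W$.*

**Definition 3.2** *Let $\Omega_j$ be the set of nodes with a directed path, possibly of length zero, to $O$ in $H-j$. For $i\ne j$, the* reach *$R_j(i)$ is the smallest set containing $i$ such that*

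- *with each node, it contains that node's successors in $H^+-j$;*
- *with each node from $\Omega_j$, it contains that node's predecessors in $H^+-j$.*

Informally, a change at $i$ always travels down the arcs, and it travels up from nodes that have an observation below them.

**Definition 3.3** *A node $j$* dominates *a node $i$ if $i=j$, or if $i\notin\Phi_j$ and at least one of the following conditions holds:*

1. *$j$ is observed;*
2. *$\pi(j)\cap sc(\Phi_j)=\varnothing$;*
3. *$R_j(i)\cap\Psi_j=\varnothing$.*

By condition 2, the node of interest dominates every node.

**Example 3.4** Let $O=\varnothing$. In the digraph $i\to j\to r$, node $j$ dominates $i$ by condition 2. Now add a node $u$ with arcs $u\to i$ and $u\to r$. Then $i\in\Phi_j$, so dominance is lost, although $j$ still lies on every directed path from $i$ to $r$. Adding the further arc $u\to j$ restores dominance, this time by condition 3. □

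**Lemma 3.5** *If $j$ dominates $i$, then the range $I(j)$ does not depend on the table of $i$.*

**Proof (Sketch).** The tables of $i$ and $j$ affect the probability of interest only through a function of $j$ and some of its predecessors, and only up to a constant factor. Under each of the three conditions, the functions obtained by varying the table of $j$ are the same for every table of $i$. The full proof is given with Lemma A.2. □

We can now change the tables of dominated nodes one after another. The range of $j$ stays the same, and it always contains the current probability of interest. This proves our first result.

**Proposition 3.6** *When the tables of all nodes dominated by $j$ are varied simultaneously, the set of values taken by the probability of interest is exactly $I(j)$. In particular, $I(i)\subseteq I(j)$ whenever $j$ dominates $i$.*

**Example 3.7** Coupé and Van der Gaag [2002, Example 3.2] study the ALARM-network with the node of interest *LV failure* and five observed nodes. Their sensitivity set has 17 members. Ten of these are connected to the rest of the reduced digraph only by the arc from *Catecholamine* to *Heart rate*. By condition 2, *Heart rate* dominates all ten. Its range bounds every analysis, of any order, of their parameters, and it can be computed before any of these parameters has been assessed. □

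## 4 Realisable outcomes of a sensitivity analysis

Proposition 3.6 rules out an influential node that is dominated by an uninfluential one. Our main result states that every other outcome occurs.

**Proposition 4.1** *Let $S\neq\varnothing$ and $F$ be sets of nodes of $H$ such that no node of $F$ dominates a node of $S$, and let $0<\delta<\frac12$. Then there are finite domains, strictly positive tables, observations $o$ and a set $Z$ such that*

- *$\Pr(V_r\in Z\mid o)\le\delta$;*
- *$\sup I(k)\le\delta$ for every $k\in F$;*
- *$\sup I(i)\ge1-\delta$ for every $i\in S$.*

*If $r$ has no observed descendants, then it can be taken to be binary, with $Z$ a single value.*

**Proof (Sketch).** For each pair $i\in S$, $j\in F$ we build a random test, called a *lock*, that succeeds with high probability only when it is triggered. The event $V_r\in Z$ states that all locks of some $i$ are open.

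If $i\in\Phi_j$, then $i$ triggers the lock directly, and the secret that opens it is hidden from $j$. Otherwise the lock is triggered by an event of probability about $1/M$ or less, for a large number $M$. Node $i$ can make this event likely, directly or through the likelihood of the observations, and $j$ cannot.

The difficulty is that other nodes of $F$ have to carry this influence and can misuse it. We arrange that a node $k\in F$ faces a certain number of rare events for each lock group that is not already hidden from it, and that it can gain a factor of about $M$ for at most one fewer than this number. Its domain is restricted so that gains made available for different members of $S$ cannot be combined. The full proof occupies the appendix from Lemma A.3 onwards. □

**Example 4.2** We illustrate the two mechanisms, allowing zero probabilities for simplicity.

First take $O=\varnothing$ and the arcs $i\to q\to j\to r$, $i\to j$, $u\to q$ and $u\to r$. Let $u$ be uniform on $N$ values and let $i$ equal 0. Node $q$ copies $u$ if $i=1$ and is constant otherwise. Node $j$ copies $q$, and $r$ tests whether $j=u$. Every table of $j$ gives success probability $1/N$, whereas setting $i=1$ gives success probability 1. Yet $j$ reads the value of $i$ and lies on all directed paths from $i$ to $r$.

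Next take the arcs $r\to i$ and $r\to j_\ell$, $i\to j_\ell\to e_\ell$ for $\ell=1,2$, with $e_1$ and $e_2$ observed. Let $r=1$ have prior odds $M^{-3}$, let $i$ equal 0, and let each $j_\ell$ copy $i$. Let the observation at $e_\ell$ have likelihood ratio $M^2$ in favour of $j_\ell=1$. A change at one $j_\ell$ raises the odds of $r=1$ to at most $1/M$. Making $i$ copy $r$ raises them to $M$. □

Taking $S=\{i\}$ and $F=\{j\}$ shows that Definition 3.3 is exact.

**Corollary 4.3** *The following statements are equivalent, where networks on $H$ may have any finite domains and any set $Z$:*

- *$j$ dominates $i$;*
- *in every network, $I(j)$ is independent of the table of $i$;*
- *in every network, $I(i)\subseteq I(j)$.*

*In particular, dominance is transitive.*

Taking for $F$ the complement of $S$, and $\delta<\min\{\varepsilon,(1-\varepsilon)/2\}$, gives a complete list of the possible outcomes of an analysis.

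**Corollary 4.4** *Let $0<\varepsilon<1$. A subset of $Sen(V_r,O)$ is the set of $\varepsilon$-influential nodes, for some choice of domains, tables, $o$ and $Z$, if and only if it is non-empty and contains every node that dominates one of its members.*

Small influence cannot be replaced by zero influence in these results. Consider the arcs $i\to j_\ell\to r$ for $\ell=1,2$, with $O=\varnothing$. Neither $j_1$ nor $j_2$ dominates $i$. Given $i=a$, the probability of interest is a bilinear function $f(x_a,y_a)$ of the corresponding rows of their tables. If $I(j_1)$ and $I(j_2)$ are single points, then $f(x_a,y_a)=f(x_b,y_a)=f(x_b,y_b)$ for all $a,b$. So $I(i)$ is a single point as well.

## 5 Computational consequences

For a fixed node $j$, the blocks and the set $\Omega_j$ are found by graph search. One further search, backwards from $\Psi_j$ along the steps of Definition 3.2, finds all nodes $i$ that violate condition 3. The entire relation is thus computed in $O(n(n+a))$ time, where $a$ is the number of arcs of $H$.

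An analysis can now proceed downwards from $r$, skipping every node that is dominated by a node found not to be $\varepsilon$-influential. For example, suppose that $H$ is a tree with all arcs directed towards $r$. Each node then dominates its ancestors, and only the influential nodes and their immediate predecessors are analysed.

No stronger rule for skipping is available from the same information.

**Proposition 5.1** *Suppose that all that is known about a network is $G$, $r$, $O$ and, for some analysed nodes, whether they are $\varepsilon$-influential. It follows that a node $i$ of $H$ is not $\varepsilon$-influential if and only if $i$ is dominated by an analysed node that is not $\varepsilon$-influential.*

**Proof.** Sufficiency is Proposition 3.6. Otherwise, let $F$ consist of the analysed nodes that are not $\varepsilon$-influential, and let $S$ consist of $i$ and the other analysed nodes. By the assumption on $i$ and by Proposition 3.6, no node of $F$ dominates a node of $S$. Proposition 4.1 gives a network that agrees with everything known and in which $i$ is $\varepsilon$-influential. □

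## 6 Previous work

The sensitivity set of [Coupé & Van der Gaag, 2002] develops an idea of Laskey [1995]. It corresponds to the requisite tables of [Geiger *et al.*, 1990] and [Shachter, 1998]. These works distinguish possible influence from no influence, one node at a time. Corollary 4.4 describes which nodes can be influential together.

Kjærulff and Van der Gaag [2000] showed that a few propagations yield all one-way analyses, and Chan and Darwiche [2004] treated the variation of an entire table. Such methods require a fully quantified network. When one is available and propagation is feasible, dominance saves little computing time. Its main use is to bound higher-order analyses and to dismiss tables that have not yet been assessed.

Several authors compare influences from partial information. Albrecht *et al.* [2014] score nodes by a weighted count of unblocked chains. Leonelli *et al.* [2024] refine this score with numerical arc strengths and derive total-variation bounds along a junction tree. Bolt and Renooij [2017] use the digraph to determine the direction of a parameter's effect. Corollary 4.3 identifies exactly which comparisons of ranges are guaranteed by the digraph.

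The closest work we know of concerns causal bandits. Simoes *et al.* [2025] define a superiority preorder on nodes and characterise the smallest set that must contain a best single-node intervention. The idea of letting one node imitate another appears in their work, and also in the comparison of policy scopes by Lee and Bareinboim [2020]. In the setting of Simoes *et al.*, an intervention may read all ancestors of its node, and the target is not conditioned on evidence. In sensitivity analysis, a table reads only the node's predecessors and also changes the likelihood of the observations. Example 4.2 shows that both differences matter. We are not aware of an earlier counterpart of Proposition 4.1.

Two of our tools are borrowed. Lemma A.3 is a version of the reduction to a singly connected subgraph that is used in completeness proofs for d-separation [Meek, 1995]. Hiding a secret behind uniformly random differences is the one-time pad [Shannon, 1949].

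## 7 Conclusions

The digraph of a belief network orders the sensitivity set by dominance. The range of a node bounds the joint effect of all nodes below it, and the non-empty upward-closed sets are precisely the possible sets of influential nodes. This settles how far the exclusion of whole tables can be taken on the basis of the digraph and of threshold verdicts on other tables.

The networks that we construct have large domains and probabilities close to zero and one. Further constraints may hold for binary variables, for assessments bounded away from zero, or for a single value of a node of interest that has observed descendants. Proposition 3.6 remains valid in these cases, but we do not claim that it is complete for them. Comparisons between individual parameters also remain to be studied.

## Appendix

We begin with two properties of blocks.

**Lemma A.1** *Let $j$ and $k$ be nodes of $H$.*

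1. *An unobserved node outside $\{j\}\cup\pi(j)$ lies in the same block of $j$ as all of its successors.*
2. *If $k\notin\Phi_j$, then no arc of $H_j$ with both ends in $\Phi_j$ has its tail in $\{k\}\cup\pi(k)$. Moreover, $\Phi_j\subseteq\Phi_k$.*

**Proof.** All arcs leaving a node as in part 1 survive in $H_j-j$. By part 1, the tail of an arc as in part 2 lies in $\Phi_j$ together with all its successors. It is therefore neither $k$ nor a predecessor of $k$. Hence all these arcs survive in $H_k-k$. □

**Lemma A.2 (cf. Lemma 3.5)** *If $j$ dominates $i$, then $I(j)$ does not depend on the table of $i$.*

**Proof.** We may assume that $i\ne j$, and we use the first condition of Definition 3.3 that holds. With the observations entered, each table is a positive function on the scope of its node. To $t$ we attach the indicator of $V_r\in Z$ when computing the numerator of the probability of interest, and the constant 1 when computing the denominator.

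Let $W=\Phi_j$ under conditions 1 and 2, and $W=\Psi_j$ under condition 3. Then $i,j\notin W$. Multiply the tables of the nodes outside $W$ and sum out the variables outside $sc(W)$. By Lemma A.1, the result $\mu$ is a positive function of the variables in $sc(W)\cap(\{j\}\cup\pi(j))$. The probability of interest depends on the tables outside $W$ only through $\mu$, and is unchanged when $\mu$ is scaled. It suffices to show that the functions $\mu$ obtained by varying the table of $j$ do not, up to scale, depend on the table of $i$.

Under condition 1, the likelihood of the observation at $j$ can be multiplied by any positive function of $\pi(j)$ and then scaled below one. So every positive function $\mu$ is obtained, up to scale.

Under condition 2, $\mu$ depends on the value $x_j$ only. A table $q(x_j)$ that ignores the predecessors gives $\mu=q\gamma$ for a fixed positive function $\gamma$. Again every positive function is obtained, up to scale.

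Under condition 3, put $C=\pi(j)\cap sc(W)$. All successors of $j$ lie in $W$, so
$$\mu(x_j,x_C)=\alpha(x_C)\,\sigma(x_j\mid x_C).$$
Here $\alpha$ is defined like $\mu$ but with the table of $j$ omitted, and $\sigma$ is a weighted average of rows of that table. Every positive conditional distribution $\sigma$ is obtained, by using it as the table of $j$.

It remains to show that the table of $i$ affects $\alpha$ by a constant factor only. Let $R=R_j(i)$. This set is disjoint from $W$ and closed under successors other than $j$. Its unobserved variables are therefore summed out in $\alpha$, and they occur there only in tables of nodes of $R$.

The set $R\setminus\Omega_j$ consists of unobserved nodes and is also closed under successors other than $j$. Its tables sum to one in reverse topological order. The nodes of $R\cap\Omega_j$ are not successors of $j$, so all their predecessors lie in $R\cap\Omega_j$. Their tables thus sum to a constant. Since $i\in R$, the lemma follows. □

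We now prepare the proof of Proposition 4.1.

**Lemma A.3** *In an acyclic digraph, let $X$ be a node without predecessors, let $U$ be a set of nodes not containing $X$, and let $E$ be a set of nodes without successors. Suppose that there is a chain from $X$ to $U$ on which every collider has a directed path to $E$, called its* route*. Then the chain and the routes can be chosen such that*

- *each route meets the chain only in its own collider;*
- *the last node of the chain is the only node of $U$ on the chain or the routes;*
- *the routes are pairwise disjoint.*

**Proof.** Take such a chain with the fewest colliders, cut it at its first node in $U$, and choose any routes. We show that each violation yields a chain with fewer colliders.

Suppose that the route of a collider $c$ meets the chain again, first at $z$. Replace the part of the chain between $c$ and $z$ by this part of the route. Then $c$ ceases to be a collider. Only $z$ can become one, and it has a route. If it does become one, then the removed part had an arc leaving $z$ and an arc entering $c$. By acyclicity it was not a directed path, so it contained a further collider. In either case the number of colliders drops.

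Next, if a route meets $U$, follow the chain to its collider and then follow the route to $U$. Finally, if two routes meet, replace the part of the chain between their colliders by the two routes up to their first common node. This replaces at least two colliders by one. □

We call a chain with such routes a *tree*.

**The layout of a relay.** Let $i\notin\Phi_j$, where $j$ does not dominate $i$, and put $R=R_j(i)$. Then $j$ is unobserved, $\pi(j)$ meets $sc(\Phi_j)$, and $R$ meets $\Psi_j$.

Let $W$ be $\Phi_j$ or $\Psi_j$, and suppose that $i\notin W$ and that $R$ meets $W$. Then $R$ also meets $U=sc(W)\setminus\{j,t\}$, because $t$ and the observed nodes other than $i$ enter $R$ only from a predecessor. Add an auxiliary arc $X\to i$ to $H-j$. A shortest sequence of steps of Definition 3.2 from $i$ to $U$ gives a chain from $X$ with all colliders in $\Omega_j$. Lemma A.3, with $E=O$, provides a tree. We call it the *approach to $W$* and denote its last node by $w$.

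Apart from $X$, the approach lies in $R$, since each step of its chain against an arc starts in $\Omega_j$. Moreover, none of its nodes other than $w$ lies in $W$. An unobserved such node would belong to $U$. An observed such node would differ from $i$ and have a predecessor in the tree other than $w$, which would belong to $U$.

We distinguish two types of layout.

*Type 1: $R$ meets $\Phi_j$.* The layout is the approach to $\Phi_j$. Its *end node* is $w$.

*Type 2: $R$ does not meet $\Phi_j$.* Then $R$ does not meet $sc(\Phi_j)$ either. The layout has three parts.

- If $i\in\Psi_j$, the first part is empty and we put $y=i$. Otherwise it is the approach to $\Psi_j$. We then put $y=w$ if $w\in\Psi_j$, and otherwise take for $y$ a successor of $w$ in $\Psi_j$. In all cases $y$ lies in a block $\Lambda\ne\Phi_j$ that contains a successor of $j$.
- Add an auxiliary arc $X'\to y$ to $H_j$. There is a chain from $X'$ through $\Lambda$ to $j$. Every node of $\Lambda$ has a directed path in $H_j$ to $O\cup\pi(j)$, for otherwise its path to $O\cup\{r\}$ in $H$ would connect it to $t$ in $H_j-j$. The second part is the tree given by Lemma A.3 for $U=\{j\}$ and $E=O\cup\pi(j)$. Apart from $X'$ and $j$, it lies in $\Lambda$. Its chain has a collider. The last collider is a descendant of $j$, so its route ends in $O$.
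- The third part is the arc $j\leftarrow u$, where $u$ is the first node of $\pi(j)\cap sc(\Phi_j)$ in a topological order. The *end node* is $u$.

We join the parts by identifying $X'$ with the last node of the first part, or with $X$ if that part is empty. If $y=w$, the arc $X'\to y$ stands for a computation inside that node.

In both types, the end node belongs to $sc(\Phi_j)$. Each occurrence of a node in a layout is called a *place*.

**Lemma A.4** *The only node of $\Phi_j$ that can have a place is the end node. Every node has at most one place, except that $w$ and $u$ may have two in type 2. If $u$ has two places, then $u\in\Lambda$, and $i\in\Phi_u$ or $u$ dominates $i$.*

**Proof.** Only the final alternative is not immediate from the construction. Since $u\in\Lambda$, we have $u\notin\Phi_j$, and so $\Phi_j\subseteq\Phi_u$.

Suppose that $j\notin\Phi_u$. Then $\Phi_u=\Phi_j$ by Lemma A.1. A predecessor of $u$ in $sc(\Phi_j)$ would belong to $\pi(j)$ by the same lemma, contrary to the choice of $u$. So $u$ dominates $i$ by condition 2.

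Suppose that $j\in\Phi_u$. As $u\notin R$, no predecessor of $u$ lies in $R$. Hence the arcs within $R\cup\{j\}$ survive in $H_u-u$. The set $R$ is connected, so $i\in\Phi_u$ follows once we show that $R$ contains a neighbour of $j$. If it does not, then $R$ is closed under all successors. Since $t\notin R$, this gives $r\notin R$ and $R\subseteq\Omega_j$. But then $R$ is closed under all predecessors as well, contradicting the connectedness of $H$. □

**The operation of a relay.** Let $M$ be a large prime and put $\lambda=\ln M$. Each place carries a symbol from $\mathbb Z_M\cup\{\bot\}$, where any sum or difference involving $\bot$ equals $\bot$.

The colliders $c_1,\dots,c_m$ of the trees cut the joined chain into segments $0,\dots,m$. Each segment has a top place, from which its arcs point away. The top of segment $\ell$ produces a *source* $K_\ell$, and the other places of the segment copy it along the arcs. Let $s$ be the number of colliders of the approach, with $s=0$ if there is no approach. The sources are independent and of three kinds.

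- $K_0$ is 0 if node $i$ is *switched on*, and $\bot$ otherwise.
- For $s<\ell<m$, the source $K_\ell$ is a *key*. It is uniform on $\mathbb Z_M$ with probability $1/\lambda$, and is $\bot$ otherwise.
- Every other source is 0 with probability $1/M$, and is $\bot$ otherwise.

Collider $c_\ell$ subtracts the symbol received from segment $\ell-1$ from the one received from segment $\ell$. The result is copied along its route. In type 2, the results on routes of the second tree that end in $\pi(j)$ are called *reports*. Instead of merely copying the symbol of $u$, node $j$ adds all reports to it.

A route that ends in $O$ is a *check*. The check *holds* if it delivers 0, and it then contributes a factor $M$ to the likelihood of the observation at its end. The last check, belonging to $c_m$, contributes $\lambda^{n+1}M$ instead. The relay *signals* if the place at the end of the joined chain carries 0.

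Checks and signals are together called *conditions*. Each condition requires a linear form in the sources to vanish, with all sources involved different from $\bot$. The forms are as follows.

- The check of $c_\ell$ has the form $K_\ell-K_{\ell-1}$, except that in type 2 the reported differences are added to the form of the last check.
- The signal has the form $K_m$.

These forms are linearly independent. When the switch is off, every source takes each value of $\mathbb Z_M$ with probability at most $1/M$. By conditioning on the non-pivot variables, we find that
$$p\text{ independent linear equations in the sources hold with probability at most }M^{-p}.\tag{1}$$

**Locks.** Fix an integer $N\geq2$ and a number $0<\theta<1$. A *lock* is built on a chain $y_0,\dots,y_p=t$ in $H^+$. It has a *trigger*, which is a condition that can be evaluated at $y_0$.

The tail of the arc between $y_{\ell-1}$ and $y_\ell$ draws a uniform *pad* $L_\ell\in\mathbb Z_N$. For $0<\ell<p$, node $y_\ell$ computes $L_{\ell+1}-L_\ell$. Node $y_0$ computes $L_1$ if the lock is triggered, and 0 otherwise. Each result is copied, in a coordinate of its own, along a directed path to $O\cup\{r\}$. A non-zero result that arrives at an observed node contributes a factor $\theta$ to its likelihood.

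The lock is *open* if the pad $L_p$, which is drawn by $r$, equals the sum of the results that arrive at $r$. The case $p=0$ arises only for a trigger that is a function of the value of $r$. The lock is then open exactly when it is triggered.

**The network.** For each $i\in S$, *group $i$* consists of the following parts.

- One lock on an arbitrary chain from $i$ to $t$, triggered when $i$ is switched on.
- For each $j\in F$ with $i\in\Phi_j$, a lock $(i,j)$ on a chain of $H_j$ inside $\Phi_j$ from $i$ to $t$, also triggered when $i$ is switched on.
- For each $j\in F$ with $i\notin\Phi_j$, a relay $(i,j)$ and a lock $(i,j)$. The lock lies on a chain of $H_j$ inside $\Phi_j$ that starts at the relay's end node or at one of its successors. It is triggered when the relay signals.

All sources and pads are independent. The value of an unobserved node lists its relay symbols and its lock coordinates, together with an unused fair bit. We impose one restriction on its domain: *all relay symbols other than $\bot$ must belong to a single group*. If the symbols that a node computes violate this restriction, it replaces all of them by $\bot$. We call this *erasure*. Signals are read after erasure.

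An observed node is binary. The probability of its observed value is a small constant times the product of the factors contributed to it. The set $Z$ consists of the values of $r$ for which all locks of at least one group are open.

In the network itself all switches are off. Switching $i$ on changes only the table of $i$. The tables of unobserved nodes still contain zeros, which we remove at the end.

Observed nodes have no successors. The posterior probability of an event is therefore proportional to its *weight*, the expectation of its indicator times the product of all factors. The factors from locks have a product between $\theta^{c}$ and 1, for a constant $c$ that depends only on $n$. Asymptotic notation below refers to $M\to\infty$, with $H$, $N$ and $\theta$ fixed.

**Lemma A.5**

1. *With the tables as constructed and any setting of the switches, a triggered lock is open with probability at least $1-nN\theta$, given $o$ and the relay symbols.*
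2. *Given $o$, a lock is untriggered and open with probability at most $1/N$. This remains true if the table of a node $k$ is replaced arbitrarily, provided that no pad of the lock is drawn in $\{k\}\cup\pi(k)$. It also remains true if the tables of unobserved nodes are mixed with uniform tables.*

**Proof.** Both parts are trivial for $p=0$. In a triggered lock, the at most $n$ results are independent and uniform, and their sum is $L_p$. Given $o$, each result sent to $O$ is non-zero with probability at most $N\theta$. If all of these are zero, the lock is open.

For part 2, add the same element of $\mathbb Z_N$ to all pads of the lock. In a configuration in which the lock is untriggered, this changes no table entry in the product that defines the joint probability. It also leaves the trigger unchanged. Exactly one of the $N$ shifts makes the lock open. □

**Lemma A.6** *If only $i\in S$ is switched on, then the posterior probability that all relays of group $i$ signal tends to one.*

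**Proof.** The factors from locks are bounded above and below independently of $M$, so we may ignore them. We first consider a single relay without erasure. Its product of factors is at most the sum, over all sets $Q$ of checks that hold, of the product of the factors of $Q$. If the last check holds, then the relay signals.

Let the switch be on. If $m=0$, the relay always signals. Otherwise, a set $Q$ without the last check holds with probability at most $M^{-|Q|}$, because the check of $c_\ell$ determines $K_\ell$ from $K_{\ell-1}$. So the absence of a signal has weight $O(1)$.

Now consider the event that no source is $\bot$ and all checks hold. Each check before the last has conditional probability $1/M$ or $1/(\lambda M)$ and contributes a factor $M$. Each report requires a key to differ from $\bot$, which has probability $1/\lambda$. Finally, $K_m=0$ has probability $1/M$ and makes the last check hold; in type 2 this is because the reports sum to $K_{m-1}$. There are at most $n$ keys, so the signal has weight at least $\lambda^{-n}\lambda^{n+1}=\lambda$.

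Let the switch be off. We claim that the event that some source differs from $\bot$ has weight $o(1)$. The empty set $Q$ contributes $O(1/\lambda)$. A non-empty set $Q$ without the last check contributes at most $1/\lambda$, since the source before its first check must also differ from $\bot$. A set with the last check implies the signal, and so contributes at most $\lambda^{n+1}/M$ by (1).

Finally, consider all relays together. Erasure can only remove factors, and it does not occur when all sources outside group $i$ equal $\bot$. By independence, the outcomes with some other source different from $\bot$ have a vanishing share of the total weight. Among the remaining outcomes, so do those in which a relay of group $i$ fails to signal. □

For $k\in F$, let $J_k=\{j\in F: k\notin\Phi_j\}$. Note that $k\in J_k$. The next lemma limits what $k$ can gain.

**Lemma A.7** *Let all switches be off, and let an unobserved node $k\in F$ have an arbitrary table. Let $Q$ be a set of conditions in which signals occur only for relays $(i,j)$ with $i\notin\Phi_k$ and $j\in J_k$. Then, before conditioning on $o$, all conditions of $Q$ hold with probability*
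$$O\big(M^{-|Q|+|J_k|-1}\big),$$
*uniformly in the table of $k$.*

**Proof.** By the restriction on its domain, $k$ carries $\bot$ outside some group $g$. We take a union bound over $g$.

Erasure only replaces symbols by $\bot$. A condition that holds therefore still implies its linear equation, with the symbols of $k$ treated as additional unknowns. From these equations we extract independent equations in the sources alone. We show that at most one equation is lost in each relay $(g,j)$ with $j\in J_k\setminus\{k\}$, and that nothing is lost elsewhere. Since different relays have independent sources, (1) then gives the lemma.

If $k$ has no place in a relay, or carries only $\bot$ there, then the conditions that hold do not involve its symbols, and nothing is lost. This covers all groups other than $g$. Three cases remain for a relay $(g,j)$ in which $k$ has a place.

*Case 1: $j\in J_k\setminus\{k\}$.* Suppose that $k$ has one place, with symbol $x$. The forms in $x$ and the sources are independent, because substituting the original form for $x$ makes them so. Eliminating $x$ loses at most one equation.

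Suppose that $k=w$ has two places. The check of $c_\ell$ with $\ell\le s$ then forces $K_{\ell-1}=0$, and we use this equation in its stead. The other conditions involve only $K_{s+1},\dots,K_m$ and the second symbol of $k$. Eliminating that symbol loses at most one equation.

Suppose that $k=u$ has two places. As $k$ does not dominate $g$, Lemma A.4 gives $g\in\Phi_k$. So $Q$ does not contain the signal of this relay. The place of $u$ in the second tree is the end of a route, because $u$ has no successors in $H_j$. Both symbols of $u$ thus affect only the last check, which we discard.

*Case 2: $k\in\Phi_j$ and the relay has type 1.* Then $k=w$, and the signal is not in $Q$. The check of $c_\ell$ forces $K_{\ell-1}=0$, so nothing is lost.

*Case 3: the relay has type 2, and $k=j$ or $k=u\in\Phi_j$.* Among the conditions in $Q$, only the last check can involve the symbol of $k$. Suppose that it belongs to $Q$. We split according to the value of $K_s$, taking a union bound over this choice in all such relays.

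If $K_s=0$, we use this equation instead of the last check. It is independent of the form $K_m$ and the forms $K_\ell-K_{\ell-1}$ with $\ell<m$.

If $K_s=\bot$ and there are no keys, the last check fails. Otherwise, add a common element of $\mathbb Z_M$ to all keys of the relay that differ from $\bot$, keeping all other random choices fixed. This preserves the distribution of the sources, the erasures, and the results of $c_1,\dots,c_{m-1}$.

The nodes that carry keys are tails of arcs of $H_j$ inside $\Lambda$. By Lemma A.1 their successors lie in $\Lambda$, so they are not predecessors of $k$. The last collider and its route consist of descendants of $k$. Hence the shift changes neither the value of $k$ nor the symbol of $j$. The last check requires this symbol to equal the key $K_{m-1}$, and thus holds for at most one of the $M$ shifts.

These shifts can be applied independently in all such relays, and they preserve all the extracted equations. Each such last check therefore contributes a further factor $1/M$, and nothing is lost. □

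**Proof of Proposition 4.1.** The sets $S$ and $F$ are disjoint, so there are at most $n$ groups, each with at most $n$ locks. Choose $N$ with $n^2/N\le\delta/3$, and then $\theta$ with $n^2N\theta\le\delta/3$.

With all switches off, the first lock of each group is untriggered. Lemma A.5 gives $\Pr(V_r\in Z\mid o)\le n/N$.

If $i\in S$ is switched on, then all locks of group $i$ are triggered with posterior probability $1-o(1)$, by Lemma A.6. Lemma A.5 then gives $\Pr(V_r\in Z\mid o)\ge1-\delta/3-o(1)$.

Now let all switches be off and give $k\in F$ an arbitrary table. By Lemma A.1, part 2 of Lemma A.5 applies to every lock $(i,j)$ with $j\in J_k$. For each $i\in S$, we bound the posterior probability that all locks of group $i$ are open.

If $i\in\Phi_k$, then lock $(i,k)$ is never triggered, and the probability is at most $1/N$. If $k$ is observed, this case applies to every $i\in S$, by condition 1 of Definition 3.3.

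If $i\notin\Phi_k$, then $k$ is unobserved. For each $j\in J_k$ we have $\Phi_j\subseteq\Phi_k$, so relay $(i,j)$ exists. Let $A$ be the event that all these $|J_k|$ relays signal. For any set $Q_0$ of checks, Lemma A.7 shows that $A$ and $Q_0$ hold together with probability $O(M^{-|Q_0|-1})$. Summing over $Q_0$, we find that $A$ has weight at most $\lambda^{O(1)}/M$. The total weight is at least $\theta^c$, so $\Pr(A\mid o)=o(1)$. Outside $A$, some lock $(i,j)$ with $j\in J_k$ is untriggered. The probability that all locks of group $i$ are open is therefore at most $n/N+o(1)$.

Summing over $i$ gives $\Pr(V_r\in Z\mid o)\le\delta/3+o(1)$, uniformly in the table of $k$. Fix $M$ so large that all the $o(1)$ terms are below $\delta/3$.

To remove the zeros, mix every table of an unobserved node, including the switched tables, with the uniform table in a small proportion $\tau>0$. For observed $k\in F$, the bound above used only part 2 of Lemma A.5 and so remains valid. For the other bounds, the tables of the observed nodes are fixed and positive. The probability of interest is then uniformly continuous on the compact set of all tables for the unobserved nodes. For small $\tau$, all three assertions of the proposition hold.

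Finally, suppose that $r$ has no observed descendants. It then has no successors in $H$, and its values can be merged into the two classes $Z$ and its complement. This changes neither the probability of interest nor any range. □
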